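# The sharp sample size for restricted isometry in learning multi-type interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Wang, Lu and Maggioni base their guarantees for learning multi-type interacting particle systems on a conjectured restricted isometry property (RIP). For $N$ agents, $K$ basis functions and $Q$ types, it asserts that order $Q(N+K)\log(NK)$ trajectories make the RIP constant as small as desired. We study this conjecture in its original setting: scalar states, one time step, and a bounded orthonormal basis. It is false as stated, since the RIP constant converges to an explicit limit that can tend to one with $N$. Under a domination condition on the initial law, which cannot be dropped, the conjectured order does suffice to reach that limit within any fixed tolerance. If the basis also has zero conditional mean, the limit is zero and the sample size can be lowered to order
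$$
Q(N+K)+K\log K+\frac{QK\log(eK/Q)}{\log\big(e+\frac KN\log(eK/Q)\big)} .
$$
The Fourier basis shows that this order is optimal for all $N$, even $K$, and $Q\le\min(N-1,K)$.

## 1 Introduction

In a heterogeneous particle system, each pair of agents interacts through one of several kernels, with a strength given by a network. Lang, Wang, Lu and Maggioni [1] recover the network, the kernels and the types in three stages: low-rank matrix sensing, clustering, and factorization. Their error bounds start from a restricted isometry property for the first stage. They state it as Assumption 4.3 and leave its verification open.

The sensing matrices are far from Gaussian. All rows share a reference particle, and the $K$ entries of a row are functions of a single random variable. We show that the first feature limits the attainable RIP constant, and that the second determines the number of samples needed.

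### 1.1 Problem statement

The system is
$$
dX^i_t=\sum_{j\ne i}a_{ij}\Phi_{\kappa_{ij}}(X^j_t-X^i_t)\,dt+\sigma\,dW^i_t,\qquad \Phi_q=\sum_{k=1}^Kc^{(q)}_k\psi_k,\quad q\in[Q].
$$
As in [1, Section 4.2], the states are scalar, and one time step is observed on each of $M$ trajectories. The initial states $X^{j,m}$ are independent with law $\mu$. Throughout, $N\ge3$, $n=N-1$ and $1\le Q\le\min(n,K)$.

Write $\psi=(\psi_1,\dots,\psi_K)^{\rm T}$. The sensing matrix $\mathbf B_i^m\in\mathbb R^{n\times K}$ has rows $\psi(X^{j,m}-X^{i,m})$, $j\neq i$. The drift of agent $i$ is $\langle\mathbf B_i^m,\mathbf Z_i\rangle$, where $\mathbf Z_i$ has rows $a_{ij}c^{(\kappa_{ij})}$ and rank at most $Q$. Set
$$
\mathcal F_i(Z)=\frac1M\sum_{m=1}^M\langle\mathbf B_i^m,Z\rangle^2 .
$$
Let $\mathcal F_{\min}$ and $\mathcal F_{\max}$ be its extremes over $i\in[N]$ and all $Z$ with $\|Z\|_F=1$ and rank at most $Q$. With the best normalization, the RIP constant is
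$$
\delta_Q=\frac{\mathcal F_{\max}-\mathcal F_{\min}}{\mathcal F_{\max}+\mathcal F_{\min}},
$$
with the convention $\delta_Q=1$ if $\mathcal F_{\max}=0$.

**Conjecture** ([1, Assumption 4.3]). *For each $\delta\in(0,1)$ there are $c_0=O(\delta^{-2})$ and $c_1>0$, depending only on $\delta$, such that $\delta_Q<\delta$ with probability at least $1-e^{-c_1M}$ whenever $M\ge c_0Q(N+K)\log(NK)$.*

### 1.2 Overview of the results

Define
$$
M_*=Q(n+K)+K\log K+\frac{QK\ell}{\log(e+K\ell/n)},\qquad \ell=\log(eK/Q). \tag{1.1}
$$
This is at most a constant times the conjectured size, and is often smaller.

| Regime ($K$ large) | Order of $M_*$ |
|---|---|
| $N\ge K\log K$ | $QN$ |
| $N\asymp K$ and $Q\le\sqrt K$ | $K\log K+QK\log K/\log\log K$ |
| $N\le\sqrt K$ | $QK+K\log K$ |

**Main contributions.** All results concern bounded orthonormal bases.

1. *The attainable constant.* As $M\to\infty$, $\delta_Q$ converges to an explicit $\delta_\infty$ (Proposition 2.3). Under the domination condition of Assumption 2.2, the conjectured order of samples brings $\delta_Q$ within any fixed tolerance of $\delta_\infty$ (Theorem 2.5(ii)).
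2. *The optimal sample size.* Under the same condition, if $\delta_\infty=0$, then order $M_*$ samples suffice for any fixed $\delta$ (Theorem 2.5(i)). For the Fourier basis, order $M_*$ samples are necessary (Theorem 2.6).
3. *Two further limits.* For the Fourier basis, the failure probability has exponent of order $M/K$, not $M$. Without domination, order $NK$ samples can be necessary even when $Q=1$ and $\delta_\infty=0$ (Example 4.1).

We fall short of the conjecture in one respect: our constant is of order $\delta^{-2}\log^5(e/\delta)$ instead of $\delta^{-2}$.

### 1.3 Related work

**Particle systems.** The single-kernel predecessor [2] of [1] already reported that RIP conditions appear to fail in general. The computation behind Proposition 2.3 is the conditional variance decomposition used for coercivity in [2, 3]. Our main work is the finite-sample analysis.

**Matrix sensing.** Uniformly subgaussian measurements satisfy the RIP with order $Q(n+K)$ samples [4, 5]. That theory does not give this order here, because $\langle\mathbf B_i^m,Z\rangle$ can be as large as $\sqrt K$ with probability of order $1/K$. The tool suggested in [1] is Liu's theorem [6], which needs order $Qd\log^6d$ samples from an incoherent basis of $d\times d$ matrices. Recovery is sometimes possible without the RIP [7, 8], and our lower bounds concern the RIP only.

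**Sparse random tensors.** For $Q=1$, the upper RIP inequality bounds the injective norm of an $M\times n\times K$ tensor. Zhou and Zhu [9] recently removed the logarithmic loss from their bound for sparse Bernoulli tensors; see also [10, 11]. These works treat independent entries or sampled positions. We need arbitrary dependence within a row, arbitrary rank, and a two-sided estimate.

**Techniques.** Separating light from heavy terms goes back to Kahn and Szemerédi [12]. Lemma 3.3 uses a sequential coupling of the kind developed by Marton and Samson [13, 14]. Lemma 3.4 combines matrix multiplicative weights [15] with sample compression [16].

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $Z_j$ for the $j$-th row of $Z$, and $z_+=\sum_jZ_j$. Let
$$
\mathcal Z=\{Z:\operatorname{rank}Z\le Q,\ \|Z\|_F\le1\},\qquad \|G\|_{(Q)}=\sup_{Z\in\mathcal Z}\langle G,Z\rangle .
$$
Thus $\|G\|_{(Q)}^2$ is the sum of the $Q$ largest eigenvalues of $G^{\rm T}G$. A dyadic number is one of $1,2,4,\dots$. The constant $C$ may change from line to line. Standard inequalities are collected in Appendix A.1.

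## 2 Sensing Framework and Main Results

### 2.1 Conditions on the basis and the initial law

Let $X,Y$ be independent with law $\mu$. Let $\rho$ be the law of $Y-X$, and $\mu_x$ the law of $Y-x$. The first assumption is that of [1].

**Assumption 2.1 (Bounded basis).** The $\psi_k$ are orthonormal in $L^2(\rho)$, and $\sup_{k,x}|\psi_k(x)|\le L_{\mathcal H}$.

**Assumption 2.2 (Domination).** There are $\Lambda\ge1$ and a probability measure $\nu$ such that $\mu_x\le\Lambda\nu$ for $\mu$-almost every $x$, and $\int\psi\psi^{\rm T}d\nu\preceq\Lambda I$.

For instance, suppose that $\mu$ has a density between $1/a$ and $a$ on $[0,1]$ and that the basis is $1$-periodic. Then Assumption 2.2 holds for every $K$, with $\nu$ uniform on $[-1,1]$ and $\Lambda=2a$.

### 2.2 The large-sample limit

The effect of the shared reference particle is measured by
$$
\bar\psi(x)=\int\psi\,d\mu_x,\qquad \Sigma=\mathbb E\,\bar\psi(X)\bar\psi(X)^{\rm T},\qquad \tau=\|\Sigma\|\in[0,1].
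$$

**Proposition 2.3 (Limiting constant).** *Under Assumption 2.1, almost surely as $M\to\infty$,*
$$
\delta_Q\longrightarrow\delta_\infty:=\frac{(N-1)\tau}{2+(N-3)\tau}.
$$

**Proof.** The rows are independent given the reference particle. Hence, with $P=\mathbf 1\mathbf 1^{\rm T}/n$,
$$
\mathbb E\mathcal F_i(Z)=\|Z\|_F^2-\operatorname{tr}\big((I-P)Z\Sigma Z^{\rm T}\big)+(n-1)\operatorname{tr}\big(PZ\Sigma Z^{\rm T}\big).
$$
For $\|Z\|_F=1$ this lies between $1-\tau$ and $1+(n-1)\tau$. Both values are attained at matrices $ew^{\rm T}$, where $w$ is a top eigenvector of $\Sigma$ and the unit vector $e$ is orthogonal or parallel to $\mathbf 1$. The law of large numbers completes the proof. ∎

**Example 2.4 (Radial splines).** In one dimension, a constant radial profile gives the kernel $\operatorname{sign}(x)$. It belongs to any radial spline space whose interval covers all pairwise distances. If $\mu$ has no atoms, then $\mathbb E[\operatorname{sign}(Y-X)\mid X]$ is uniform on $[-1,1]$. So for any basis whose span contains this kernel,
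$$
\tau\ge\tfrac13,\qquad \delta_\infty\ge\frac{N-1}{N+3}.
$$

### 2.3 Sample size

**Theorem 2.5 (Sufficient sample size).** *Suppose Assumptions 2.1 and 2.2 hold. There is $C$, depending only on $L_{\mathcal H}$ and $\Lambda$, such that the following holds for $\delta\in(0,1)$ and $c_\delta=C\delta^{-2}\log^5(e/\delta)$.*

*(i) If $M\ge c_\delta M_*$, then with probability at least $1-e^{-M/(c_\delta K)}$,*
$$
|\mathcal F_i(Z)-\mathbb E\mathcal F_i(Z)|\le\delta\|Z\|_F^2
$$
*for all $i$ and all $Z$ of rank at most $Q$ with $\Sigma z_+=0$. In particular, $\delta_Q\le\delta$ if $\tau=0$.*

*(ii) If $M\ge c_\delta Q(N+K)\log(NK)$, then with probability at least $1-e^{-M/(c_\delta(N+K))}$,*
$$
|\mathcal F_i(Z)-\mathbb E\mathcal F_i(Z)|\le\delta\big(\|Z\|_F^2+z_+^{\rm T}\Sigma z_+\big)
$$
*for all $i$ and all $Z$ of rank at most $Q$. On this event, $|\delta_Q-\delta_\infty|\le8\delta$.*

In the *Fourier model*, $K$ is even, $\mu$ is uniform on $[0,1]$, and the basis consists of $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ for $1\le k\le K/2$. Here $\tau=0$, $L_{\mathcal H}=\sqrt2$ and $\Lambda=2$.

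**Theorem 2.6 (Necessary sample size).** *For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that the following holds in the Fourier model.*

*(i) If $M\le cM_*$, then $\mathbb P(\delta_Q\ge\delta)\ge0.9$.*

*(ii) If $K\ge C$, then $\mathbb P(\delta_Q\ge\delta)\ge e^{-CM/K}$ for every $M$.*

For fixed $\delta$, both the sample size and the probability in Theorem 2.5(i) are therefore optimal up to constants. When $\tau=0$, that theorem, applied with rank $\min(2Q,n,K)$ and $\delta=1/20$, supplies the RIP hypothesis used in [1, Proposition 4.4].

## 3 Theoretical Guarantees

We first treat matrices with independent rows, and then reduce the particle system to that case.

### 3.1 Matrices with independent rows

In Sections 3.1–3.4, all constants are absolute and only $Q\le K$ is required. Let $\xi_{jm}\in\mathbb R^K$, $j\in[n]$, $m\in[M]$, be independent and symmetric. Assume that the law $\mathsf P_j$ of $\xi_{jm}$ does not depend on $m$, and that
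$$
\mathbb E\,\xi_{jm}\xi_{jm}^{\rm T}\preceq I,\qquad |\xi_{jm}|^2\le R,\qquad\text{where }R\ge\max(K,3).
$$
Let $\Xi_m$ have rows $\xi_{jm}$, and set
$$
W_m(Z)=\langle\Xi_m,Z\rangle,\qquad v_m(Z)=\sum_j\langle\xi_{jm},Z_j\rangle^2 .
$$
For $\|Z\|_F\le1$ we have $v_m\le R$ and $W_m^2\le nR$. The sum $\sum_mv_m$ is controlled row by row by the matrix Bernstein inequality. The difficulty is the off-diagonal part
$$
\Delta=\sup_{Z\in\mathcal Z}\Big|\sum_m\big(W_m(Z)^2-v_m(Z)\big)\Big| .
$$
The last term of (1.1) enters through
$$
\Gamma^2=\sup_{|\theta|\le1}\mathbb E\Big\|\sum_m\theta_m\Xi_m\Big\|_{(Q)}^2 .
$$

**Lemma 3.1 (Fixed combinations).** *With $\ell=\log(eK/Q)$,*
$$
\Gamma^2\le CQ\Big(n+\frac{R\ell}{\log(e+R\ell/n)}\Big).
$$

The proof is in Appendix A.2.

**Proposition 3.2 (Off-diagonal bound).** *There is an absolute $\lambda_0\ge e^{10}$ with the following property. Suppose that $M=\lambda^2H$, where $\lambda\ge\lambda_0$ and*
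$$
H\ge\Gamma^2+Q(n+K)+R\log(MnR). \tag{3.1}
$$
*Then*
$$
\mathbb E\big(\Delta-CM\lambda^{-1}\log^2\lambda\big)_+\le e^{-7H/R}.
$$

We keep these hypotheses through Section 3.4, and write
$$
L=\log\lambda,\qquad u=10H/R,\qquad \omega_m=(1+v_m)\log\big(\lambda(1+v_m)\big).
$$
Note that $e^u\ge(MnR)^{10}$.

The proof has two ingredients. Lemma 3.3 bounds $W_m^2$ by $\omega_m$ in aggregate, on every set of samples. Lemma 3.4 shows that two disjoint groups of rows rarely have large $\omega_m$ on the same samples. Each lemma treats all scales together, which avoids a loss of one factor per scale.

### 3.2 Adaptively selected samples

**Lemma 3.3 (Selection).** *With probability at least $1-e^{-u}$, for all $Z\in\mathcal Z$ and $I\subset[M]$,*
$$
\sum_{m\in I}W_m^2\le C\Big(H+\sum_{m\in I}\omega_m\Big).
$$

**Proof.** By continuity we may restrict $Z$ to a countable dense set, so all choices below can be made measurable.

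(i) *Blocks.* List a nonempty $I$ as $m_1,m_2,\dots$ in decreasing order of $|W_m|$, and put $k=\lfloor\log_2|I|\rfloor$. Let $\mathcal B_0=\{1\}$ and $\mathcal B_s=\{2^{s-1}+1,\dots,2^s\}$ for $1\le s\le k$. Define
$$
b_s=|\mathcal B_s|,\quad h_s=b_s\log\frac{eM}{b_s},\quad y_s=\frac1{\sqrt{b_s}}\sum_{r\in\mathcal B_s}|W_{m_r}|,\quad V_s=\sum_{r\in\mathcal B_s}(1+v_{m_r}),
$$
and $V=\sum_sh_sV_s/b_s$. By monotonicity,
$$
\sum_{m\in I}W_m^2\le\sum_{s=0}^k2^sW_{m_{2^s}}^2\le2|y|^2 .
$$
For $r\in\mathcal B_s$ we have $b_s\ge r/2$. With $x=1+v_{m_r}$, it follows that
$$
x\log\frac{eM}{b_s}\le x\log(2e\lambda^2x^2)+x\log\frac H{rx^2}\le C\omega_{m_r}+2\sqrt{H/r}\;\mathbf 1_{\{r\le H\}} .
$$
Hence $V\le C(H+\sum_I\omega_m)$. It suffices to prove that, for a large absolute $C_1$, with probability at least $1-e^{-u}$,
$$
|y|^2\le C_1(H+V)\quad\text{for all }(Z,I). \tag{3.2}
$$

(ii) *Conditioning on failure.* Suppose that (3.2) fails with probability greater than $e^{-u}$. On that event choose a violating pair $(Z,I)$. Choose also a dyadic $t$ with $t\le|y|<2t$, and a vector $a$ in a fixed $1/2$-net of the unit sphere of $\mathbb R^{k+1}$ with $\langle a,y\rangle\ge|y|/2$.

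The net has at most $5^{k+1}$ points, and $|y|^2\le MnR$. So the triple $(k,a,t)$ takes at most $e^u$ values, and it is constant on a subevent of probability at least $e^{-2u}$. Write $\mathbb E'$ for expectation conditional on this subevent.

Shuffle the indices $m_r$ uniformly within each block. Put
$$
\chi_{rj}=\operatorname{sign}(W_{m_r})\,\xi_{jm_r},\qquad \theta_r=a_s/\sqrt{b_s}\quad(r\in\mathcal B_s),
$$
with $\operatorname{sign}(0)=1$. Then $\theta$ is a deterministic unit vector, and
$$
\langle a,y\rangle=\sum_{r,j}\theta_r\langle Z_j,\chi_{rj}\rangle .
$$

(iii) *Entropy of the selection.* Consider the first $2^s$ selected samples. There are at most $(2M)^{2^s}$ ordered tuples of distinct signed indices. Given the data, each tuple is chosen with probability at most $1/\prod_{s'\le s}b_{s'}!$. For each fixed tuple, the signed samples have the product law before conditioning. Therefore the conditional law of $(\chi_{rj})_{r\le2^s,\,j\le n}$ has a density relative to the product law that is at most
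$$
e^{2u}\prod_{s'\le s}\frac{(2M)^{b_{s'}}}{b_{s'}!}\le e^{2u+C_2h_s}.
$$

Order the pairs $(r,j)$ lexicographically. Let $f_{rj}$ be the density of $\chi_{rj}$ given its predecessors, relative to $\mathsf P_j$. Define
$$
d_s=\sum_{r\in\mathcal B_s}\sum_j\mathbb E'\!\int f_{rj}\log f_{rj}\,d\mathsf P_j\ \ge0 .
$$
The chain rule for relative entropy gives $\sum_{s'\le s}d_{s'}\le2u+C_2h_s$. Applying this at the last $s$ with $d_s>C_2h_s$, if there is one, yields
$$
\sum_s(d_s-C_2h_s)_+\le2u. \tag{3.3}
$$

(iv) *Coupling with fresh samples.* Independently for each $(r,j)$, draw $z'\sim\mathsf P_j$. Set $\tilde\chi_{rj}=z'$ with probability $p_{rj}(\chi_{rj},z')$, and $\tilde\chi_{rj}=\chi_{rj}$ otherwise, where
$$
p_{rj}(z,z')=\big(1-f_{rj}(z')/f_{rj}(z)\big)_+ .
$$
Given all earlier $\chi$ and $\tilde\chi$, the variable $\chi_{rj}$ has density $f=f_{rj}$. So $\tilde\chi_{rj}$ has density
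$$
f(z)-\int\big(f(z)-f(z')\big)_+\mathsf P_j(dz')+\int\big(f(z')-f(z)\big)_+\mathsf P_j(dz')=1 .
$$
Thus $\tilde\chi$ has the product law, and
$$
\mathbb E'\sum_{r,j}\theta_r\langle Z_j,\tilde\chi_{rj}\rangle\le\Gamma\le\sqrt H. \tag{3.4}
$$

Let $\alpha_{rj}^2=\int p_{rj}(\chi_{rj},z')^2\,\mathsf P_j(dz')$. Its expectation given the predecessors is
$$
\iint\frac{(f(z)-f(z'))_+^2}{f(z)}\le4\iint\big(\sqrt{f(z)}-\sqrt{f(z')}\big)_+^2=4\Big(1-\big({\textstyle\int}\sqrt f\big)^2\Big)\le4\int f\log f .
$$
Given the data and the shuffle, Cauchy–Schwarz and the moment conditions on $\mathsf P_j$ bound the absolute mean of $\langle Z_j,\chi_{rj}-\tilde\chi_{rj}\rangle$ by
$$
\alpha_{rj}\big(\langle Z_j,\chi_{rj}\rangle^2+|Z_j|^2\big)^{1/2}.
$$
Apply Cauchy–Schwarz within each block and then across blocks. Using (3.3) and $V_s/b_s\le1+R$, we obtain
$$
\mathbb E'\sum_{r,j}\theta_r\langle Z_j,\chi_{rj}-\tilde\chi_{rj}\rangle
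\le2\Big(\sum_s\frac{d_s\,\mathbb E'V_s}{b_s}\Big)^{1/2}
\le2\big(C_2\mathbb E'V+2(1+R)u\big)^{1/2}.
$$

Together with (3.4), this gives $t/2\le C(H+\mathbb E'V)^{1/2}$. On the conditioning event, however, $H+V<4t^2/C_1$. This is a contradiction for large $C_1$. ∎

### 3.3 Overlap between disjoint groups of rows

Fix a nonempty proper subset $J\subset[n]$. Here $Z$ and $Z'$ have Frobenius norm at most one, and their nonzero rows lie in $J$ and $J^c$, respectively. A prime marks quantities evaluated at $Z'$.

**Lemma 3.4 (Overlap).** *Fix an absolute constant $C_0$. With probability at least $1-e^{-u}$, the following holds for all such $Z,Z'$ and all dyadic $D\le\lambda^2$. If $|I|\le C_0H$ and $1+v_m\ge D(1+v'_m)$ for all $m\in I$, then*
$$
\sum_{m\in I}\omega'_m\le C\Big(\frac{L\lambda}{\sqrt D}+L^2\Big)H .
$$

**Proof.** (i) *Compression.* Define block-diagonal matrices
$$
A_m=R^{-1}\bigoplus_{j\in J}\xi_{jm}\xi_{jm}^{\rm T},\qquad \Pi=\bigoplus_{j\in J}Z_jZ_j^{\rm T}.
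$$
Then $0\preceq A_m\preceq I$, $\operatorname{tr}\Pi\le1$, and $v_m=R\operatorname{tr}(A_m\Pi)$. For $\Theta\succeq0$, put
$$
\hat v_m=R\,\frac{\operatorname{tr}(A_me^\Theta)}{\operatorname{tr}e^\Theta}.
$$
For dyadic $T$, let $\eta_T=2+L^{-1}\log T$. We will use
$$
\eta_T/2\le\log(\lambda T)\le L\eta_T .
$$

Start from $\Theta=0$ and visit the dyadic $T\le R$ in decreasing order. At stage $T$, as long as some $m$ satisfies
$$
v_m\ge T\quad\text{and}\quad\hat v_m\le Te^{-\eta_T},
$$
add $\eta_TA_m$ to $\Theta$ and add $m$ to a multiset $\mathcal S_T$.

The potential $\log\operatorname{tr}e^\Theta-\operatorname{tr}(\Pi\Theta)$ is nonnegative and starts at a value at most $\log(nK)$. By the Golden–Thompson inequality and $e^{\eta A_m}\preceq I+e^\eta A_m$, each update lowers it by at least
$$
\frac{\eta_Tv_m-e^{\eta_T}\hat v_m}R\ge\frac{\eta_TT}{2R}.
$$
So the procedure terminates, and
$$
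\sum_T|\mathcal S_T|\,T\eta_T\le2R\log(nK)\le2H. \tag{3.5}
$$
At the end of stage $T$, every $m$ with $v_m\ge T$ has $\hat v_m>Te^{-\eta_T}$.

(ii) *Description lengths.* Call $(\mathcal S_{T'})_{T'\ge T}$ the *record* at level $T$. The record and the samples it lists determine $\Theta$ at the end of stage $T$. Give the record the cost
$$
c_T=2\sum_{T'\ge T}|\mathcal S_{T'}|\log(\lambda T').
$$
Summing over all possible families of multisets gives
$$
\sum_{\text{records}}e^{-c_T}=\prod_{T'\ge T}\big(1-(\lambda T')^{-2}\big)^{-M}\le e^{3H/T^2}. \tag{3.6}
$$
For the records produced from $Z$, (3.5) gives
$$
\sum_TTc_T\le8LH. \tag{3.7}
$$
Perform the same construction for $Z'$, using the rows in $J^c$.

(iii) *Counting overlaps.* Fix $D,T$ with $DT\le R$. Fix a deterministic record at level $DT$ for $J$, and one at level $T$ for $J^c$. Let $\hat N$ count the indices $m$ listed in neither record for which
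$$
\hat v_m>DTe^{-\eta_{DT}}\quad\text{and}\quad\hat v'_m>Te^{-\eta_T}.
$$
Condition on the listed samples. For the remaining $m$, all the variables $\hat v_m,\hat v'_m$ are independent and have mean at most one. Since $\eta_{DT}\le\eta_T+2$, Markov's inequality gives
$$
\mathbb Ee^{\eta_T\hat N}\le\exp\Big(\frac{Me^{2+3\eta_T}}{DT^2}\Big)=\exp\Big(\frac{e^8M}{DT^{2-3/L}}\Big).
$$
Take a union bound over the records, weighted as in (3.6), and over the at most $e^u$ pairs $(D,T)$. Since $H\le M/D$, with probability at least $1-e^{-u}$ we have, simultaneously,
$$
\eta_T\hat N\le c_{DT}+c'_T+\frac{CM}{DT^{2-3/L}}+2u .
$$

The two records list at most $(c_{DT}+c'_T)/\eta_T$ indices. Use the records produced from $Z$ and $Z'$. For $N_T=\#\{m:v_m\ge DT,\ v'_m\ge T\}$, we get
$$
\eta_TN_T\le C\Big(c_{DT}+c'_T+\frac M{DT^{2-3/L}}+u\Big). \tag{3.8}
$$
If $DT>R$, then $N_T=0$.

(iv) *Summation.* Let $T_0$ be the dyadic number in $[\lambda/\sqrt D,2\lambda/\sqrt D)$. The indices in $I$ with $v'_m<T_0$ contribute at most $CLT_0H$.

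If $m\in I$ and $T\le v'_m<2T$, then $v_m\ge DT$ and $\omega'_m\le CLT\eta_T$. By (3.7) and (3.8), the remaining indices contribute at most
$$
CL\sum_{T\ge T_0}T\eta_TN_T\le CL\Big(LH+\frac M{DT_0}+Ru\Big).
$$
Here we used $3/L\le0.3$ and $T_0^{3/L}\le C$. Since $M/(DT_0)\le\lambda H/\sqrt D$ and $Ru=10H$, the lemma follows. ∎

### 3.4 Proof of Proposition 3.2

Put $\varepsilon=L^2/\lambda$ and $S=\sup_{Z\in\mathcal Z}\sum_mW_m^2$. For $J\subset[n]$, let
$$
\Delta_J=\sup\Big|\sum_mW_m(Z)W_m(Z')\Big|,
$$
where $Z,Z'\in\mathcal Z$ have their nonzero rows in $J$ and $J^c$, respectively. Then $\Delta_J\le S$. Deleting rows does not increase rank, so averaging over a uniformly random $J$ gives
$$
\Delta\le4\,\mathbb E_J\Delta_J. \tag{3.9}
$$
Fix a nonempty proper $J$; otherwise $\Delta_J=0$.

(i) *Light terms.* Take $1/10$-nets of the unit-norm matrices in the two classes. Each has at most $e^{CH}$ elements. The difference between a matrix and its net point is a sum of two matrices of rank at most $Q$ and norm at most $1/10$, supported on the same group of rows. Hence $\Delta_J$ is at most twice the maximum over the nets.

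For a fixed pair, the variables $U_m=W_mW'_m$ are independent and symmetric, with $\mathbb EU_m^2\le1$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-u}$, every pair in the nets satisfies
$$
\Big|\sum_mU_m\mathbf 1_{\{|U_m|\le\lambda\}}\Big|\le C\lambda H,\qquad \#\{m:|U_m|>\lambda\}\le C_0H .
$$

(ii) *Heavy terms.* Work also on the event of Lemma 3.3, and on those of Lemma 3.4 for $J$ and $J^c$. By symmetry, it suffices to treat the indices with $|U_m|>\lambda$ and $v_m\ge v'_m$.

Let $D_0$ be the dyadic number in $[\lambda^2/L^2,2\lambda^2/L^2)$. For dyadic $D<D_0$, let $I_D$ contain those indices with
$$
D\le\frac{1+v_m}{1+v'_m}<2D .
$$
Let $I_{D_0}$ contain the rest.

For $D<D_0$ we have $L\le\lambda/\sqrt D$, and $\omega_m\le CD\omega'_m$ on $I_D$. The two lemmas give
$$
\sum_{I_D}W_m'^2\le\frac{CL\lambda H}{\sqrt D},\qquad \sum_{I_D}W_m^2\le CL\lambda H\sqrt D .
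$$
Thus $\sum_{I_D}|U_m|\le CL\lambda H$. There are at most $CL$ such classes.

On the last class, the lemmas give $\sum_{I_{D_0}}W_m'^2\le CL^2H$. Hence $\sum_{I_{D_0}}|U_m|\le CL\sqrt{SH}$. We conclude that, with probability at least $1-4e^{-u}$,
$$
\Delta_J\le C\big(L^2\lambda H+L\sqrt{SH}\big)\le C\varepsilon(M+S). \tag{3.10}
$$

(iii) *Closing the estimate.* By Markov's inequality, (3.10) fails for at most a fraction $\varepsilon$ of the sets $J$, except with probability $4\lambda e^{-u}$. For those sets, use $\Delta_J\le S$. Then (3.9) gives $\Delta\le C\varepsilon(M+S)$.

By (A.1), except with probability $e^{-u}$, we have $\sum_mv_m\le2M$ on $\mathcal Z$. This implies $S\le2M+\Delta$. For large $\lambda_0$ we obtain $\Delta\le C\varepsilon M$, with failure probability at most $5\lambda e^{-u}$.

Finally, $\Delta\le MnR$ always, and $5\lambda MnR\,e^{-u}\le e^{-7H/R}$ by (3.1). ∎

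### 3.5 Proof of Theorem 2.5

Constants may now depend on $L_{\mathcal H}$ and $\Lambda$. Fix $i$, write $x_m=X^{i,m}$, and label the other agents by $j\in[n]$.

(i) *Centering.* Define
$$
\zeta_{jm}=\psi(X^{j,m}-x_m)-\bar\psi(x_m),\qquad \zeta_{0m}=(\Sigma+I/n)^{-1/2}\bar\psi(x_m),
$$
and $Z_0=(\Sigma+I/n)^{1/2}z_+$. Then
$$
\langle\mathbf B_i^m,Z\rangle=\sum_{j=0}^n\langle\zeta_{jm},Z_j\rangle,\qquad |Z_0|^2\le\|Z\|_F^2+z_+^{\rm T}\Sigma z_+ .
$$
The matrix with the extra row $Z_0$ has rank at most $\min(Q+1,K)$.

Each $\zeta_{jm}$ has second moment matrix at most $I$. For $j\ge1$, $|\zeta_{jm}|^2\le4L_{\mathcal H}^2K$. Assumption 2.2 gives $\bar\psi(x)\bar\psi(x)^{\rm T}\preceq\Lambda^2I$, so $|\zeta_{0m}|^2\le\Lambda^2n$.

Almost surely, $\bar\psi(x_m)$ lies in the range of $\Sigma$. So for part (i) of the theorem we omit row zero and take $R=4L_{\mathcal H}^2K$. For part (ii) we keep it and take $R=4L_{\mathcal H}^2K+\Lambda^2n$.

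The off-diagonal terms in $\mathcal F_i$ have mean zero. By (A.1), the diagonal terms differ from their mean by at most $(\delta/4)\sum_j|Z_j|^2$, uniformly in $Z$, except with probability
$$
2NK\,e^{-M\delta^2/(64R)}. \tag{3.11}
$$

(ii) *Removing the reference particle.* Write $\nu=\Lambda^{-1}\mu_x+(1-\Lambda^{-1})\mu'_x$, where $\mu'_x$ is a probability measure. Independently for each $(j,m)$, set $Y_{jm}=X^{j,m}-x_m$ with probability $1/\Lambda$, and otherwise draw $Y_{jm}$ from $\mu'_{x_m}$. The $Y_{jm}$ are independent with law $\nu$, and are independent of $(x_m)$.

Let $Y'_{jm}$ be further independent samples from $\nu$, and put
$$
\xi_{jm}=\frac{\psi(Y_{jm})-\psi(Y'_{jm})}{2\Lambda}\quad(j\ge1),\qquad \xi_{0m}=\frac{\zeta_{0m}}{2\Lambda^2}.
$$
Given all the particle positions, these vectors are independent with means $\zeta_{jm}/(2\Lambda^2)$. Let $\Delta^\zeta$ and $\Delta^\xi$ be the off-diagonal suprema for the two arrays. Jensen's inequality gives
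$$
\Delta^\zeta\le4\Lambda^4\,\mathbb E[\Delta^\xi\mid\text{positions}].
$$

Multiply all rows of each sample $m$ by a common independent sign. This leaves $\Delta^\xi$ unchanged and makes row zero symmetric as well. The resulting array satisfies the conditions of Section 3.1. Whenever (3.1) holds, Proposition 3.2 and the inequalities of Jensen and Markov yield
$$
\mathbb P\big(\Delta^\zeta>CM\lambda^{-1}\log^2\lambda\big)\le e^{-7H/R}. \tag{3.12}
$$

(iii) *Parameters.* Take $\lambda=C'\delta^{-1}\log^2(e/\delta)$ and $H=M/\lambda^2$. Choose $C'$ so large that $\lambda\ge\lambda_0$ and the threshold in (3.12) is at most $\delta M/4$.

By Lemma 3.1, $\Gamma^2\le CM_*$ in part (i), and $\Gamma^2\le CQ(N+K)\log(NK)$ in part (ii). Moreover,
$$
R\log(MNR)\le R\log(H/R)+2R\log\lambda+N+3R\log R .
$$
Hence (3.1) follows from the assumed lower bounds on $M$, once the constant in $c_\delta$ is large. The fifth logarithm in $c_\delta$ pays for $R\log\lambda$.

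Summing (3.11) and (3.12) over $i$ gives a failure probability of at most $e^{-H/R}$. This proves both deviation bounds with the stated probabilities.

For the last claim, let $\gamma=2+(n-2)\tau$ be the sum of the two limiting extremes. The error in part (ii) is at most $\delta(1+n\tau)\le2\delta\gamma$ on unit-norm matrices. Therefore
$$
\frac{(\delta_\infty-4\delta)_+}{1+4\delta}\le\delta_Q\le\delta_\infty+4\delta,
$$
and so $|\delta_Q-\delta_\infty|\le8\delta$. ∎

## 4 Necessary Sample Size

### 4.1 Proof of Theorem 2.6

Fix an agent. Modulo one, its differences from the other agents are independent and uniform.

Since $|\psi|^2=K$, the average of $\mathcal F_i$ over the $nK$ coordinate matrices is one. Thus $\mathcal F_{\min}\le1$, and it suffices to show that
$$
\mathcal F_{\max}\ge t:=\frac{1+\delta}{1-\delta}.
$$
We treat the three terms of $M_*$ in turn, using $\mathcal F_{\max}\ge\|\mathbf B_i^1\|_{(Q)}^2/M$ for two of them.

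(i) *The dimension term.* The matrix $\mathbf B_i^1$ has squared Frobenius norm $nK$ and rank at most $\min(n,K)$. So, deterministically,
$$
\|\mathbf B_i^1\|_{(Q)}^2\ge Q\max(n,K). \tag{4.1}
$$

(ii) *Localized kernels.* For $1\le c\le K/2$, define
$$
\phi_c(y)=\frac2{\sqrt K}\sum_{k=1}^{K/2}\cos\big(2\pi k(y-2c/K)\big).
$$
These functions lie in the span of the basis and are orthonormal. On the window $|y-2c/K|\le1/(3K)$, every cosine is at least $1/2$, so $\phi_c^2\ge K/4$. The windows are disjoint modulo one, and each has length $p=2/(3K)$.

Among $r$ independent uniform points, a given window receives at least $h$ points, for $1\le h\le r$, with probability at least
$$
q(r,h)=(rp/h)^he^{-2rp}.
$$
These events are pairwise negatively correlated across windows. Chebyshev's inequality therefore gives the following fact.

(★) If $Kq(r,h)/2\ge40k$, where $k\ge1$, then with probability at least $0.9$ there are $k$ windows that each receive at least $h$ points.

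(iii) *Crowding within one snapshot.* Let $D=\ell/\log(e+K\ell/n)$. If $D\le20\max(1,n/K)$, then (4.1) already gives $\|\mathbf B_i^1\|_{(Q)}^2\ge QKD/20$.

Otherwise $\ell\ge D>20$. Take $h=\lfloor D/4\rfloor$. Then $h\le n$, since $n<h\le\ell$ would imply $D\le\ell/\log(e+K)\le2$. Also,
$$
h\log\frac h{np}\le h\log(e+K\ell/n)\le\frac\ell4,\qquad 2np\le\frac\ell4 .
$$
Hence
$$
\frac K2\,q(n,h)\ge\frac K2e^{-\ell/2}=\frac{Qe^{\ell/2}}{2e}\ge40Q .
$$
By (★), with probability at least $0.9$, there are $Q$ windows that each contain $h$ differences from the first snapshot. Testing $\mathbf B_i^1$ on the corresponding orthonormal coefficient vectors gives
$$
\|\mathbf B_i^1\|_{(Q)}^2\ge QhK/4\ge QKD/32 .
$$

(iv) *Crowding along one edge.* If $M\le K/t$, then (4.1) gives $\mathcal F_{\max}\ge t$ surely. Suppose that $M>K/t$ and $K\ge5t$. Put $h=\lceil4tM/K\rceil$, so that $h\le5tM/K\le M$.

Consider the $M$ differences along one fixed edge. If window $c$ contains $h$ of them, take $Z$ to have the coefficients of $\phi_c$ in that row and zeros elsewhere. Then $\mathcal F_i(Z)\ge hK/(4M)\ge t$. Moreover,
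$$
q(M,h)\ge e^{-C_tM/K},\qquad C_t=5t\log(8t)+2 .
$$
This proves part (ii) of the theorem.

If also $K\ge6400$ and $M\le K\log K/(2C_t)$, then $Kq(M,h)/2\ge40$. By (★), $\mathcal F_{\max}\ge t$ with probability at least $0.9$. When $K<\max(5t,6400)$, the term $K\log K$ is covered by (4.1), with a constant depending on $t$.

Finally, $M\le cM_*$ implies that $M$ is at most $3c$ times one of the three terms in (1.1). Choosing $c$ small proves part (i). ∎

### 4.2 The domination condition

**Example 4.1 (Order $NK$ samples at rank one).** Let $K\ge3$ be odd, and let $\mu$ be uniform on $\{2,2^2,\dots,2^K\}$. The nonzero differences $2^a-2^b$ are distinct.

Define $g_b\in\mathbb R^K$ by $(g_b)_k=\cos(2\pi bk/K)+\sin(2\pi bk/K)$. Then $|g_b|^2=K$ and $K^{-1}\sum_bg_bg_b^{\rm T}=I$. Choose signs $s_{ab}$ with $\sum_{a\ne b}s_{ab}=0$ for every $b$. Set
$$
\psi(2^a-2^b)=\gamma s_{ab}g_b\quad(a\ne b),\qquad \gamma^2=\frac K{K-1},
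$$
and $\psi=0$ elsewhere. Assumption 2.1 holds with $L_{\mathcal H}=2$, and $\tau=0$.

Every sensing matrix has rank at most one. With probability at least $1/2$, a given one has at least $n/3$ nonzero rows, in which case $\mathcal F_{\max}\ge\gamma^2nK/(3M)$. Averaging over coordinate matrices gives $\mathcal F_{\min}\le\gamma^2$. Consequently,
$$
\mathbb P(\delta_1\ge\delta)\ge\frac12\qquad\text{whenever}\qquad M\le\frac{1-\delta}{3(1+\delta)}\,nK .
$$

## 5 Conclusion

The RIP conjectured in [1] has an exact obstruction, the constant $\delta_\infty$. Under domination, the conjectured order of samples reaches this constant within any fixed tolerance. When the obstruction also vanishes, order $M_*$ samples suffice, and the Fourier model shows that this order cannot be improved. We have not removed the factor $\log^5(e/\delta)$, and we have not treated several time steps along one trajectory.

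## Appendix A. Proofs

### A.1 Preliminaries

**Matrix Bernstein inequality** [17]. Let $\xi_1,\dots,\xi_M\in\mathbb R^K$ be i.i.d., with $\mathbb E\xi_1\xi_1^{\rm T}\preceq I$ and $|\xi_1|^2\le R$, where $R\ge1$. For $0<t\le1$,
$$
\mathbb P\Big(\Big\|\frac1M\sum_m\xi_m\xi_m^{\rm T}-\mathbb E\xi_1\xi_1^{\rm T}\Big\|\ge t\Big)\le2Ke^{-Mt^2/(4R)}. \tag{A.1}
$$

**Low-rank nets** [5, Lemma 3.1]. The $n\times K$ matrices of unit Frobenius norm and rank at most $Q$ have an $\epsilon$-net, contained in that set, with at most $(9/\epsilon)^{(n+K+1)Q}$ elements.

**Golden–Thompson inequality.** For symmetric matrices $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

### A.2 Proof of Lemma 3.1

Fix $|\theta|\le1$. The matrix $G=\sum_m\theta_m\Xi_m$ has independent rows. Write one of them as $r=\sum_m\theta_m\xi_m$.

(i) *Exponential moments of a row.* Put $\sigma^2=2R/\log R$. We claim that
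$$
\mathbb Ee^{\langle w,\xi_m\rangle}\le e^{\sigma^2|w|^2}\qquad\text{for all }w\in\mathbb R^K .
$$
If $|w|\sqrt R\le\frac12\log R$, symmetry bounds the left side by $1+|w|^2\sqrt R/2$. Otherwise it is at most $e^{|w|\sqrt R}$. Both bounds imply the claim.

Consequently, for $\gamma>0$ and $y\in\mathbb R^K$,
$$
\mathbb Ee^{\gamma|y+\theta_m\xi_m|^2}\le\exp\big(\gamma\theta_m^2R+(\gamma+4\gamma^2\sigma^2\theta_m^2)|y|^2\big).
$$
Iterate this over $m$. If $16\gamma\sigma^2\le1$, the coefficient of the squared norm never exceeds $2\gamma$. Hence
$$
\mathbb Ee^{\gamma|y+r|^2}\le e^{2\gamma(R+|y|^2)}. \tag{A.2}
$$

(ii) *Matrix moments.* Let $0<b\le(\log R)/64$, let $\beta=b/R$, and let $w$ be a unit vector. Insert independent signs in the sum defining $r$, and apply Cauchy–Schwarz to the expectation over these signs. The fourth moment of a Rademacher sum is at most three times its squared variance, and $e^{2\beta|r|^2}\ge1$. This gives
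$$
\mathbb E\big[e^{\beta|r|^2}\langle r,w\rangle^2\big]\le\sqrt3\sum_m\theta_m^2\,\mathbb E\big[\langle\xi_m,w\rangle^2e^{2\beta|r|^2}\big]\le2e^{8b}.
$$
In the last step we conditioned on $\xi_m$ and applied (A.2), with $\gamma=2\beta$, to the remaining summands.

Since $e^{\beta rr^{\rm T}}\preceq I+\beta e^{\beta|r|^2}rr^{\rm T}$, it follows that
$$
\mathbb Ee^{\beta rr^{\rm T}}\preceq\exp(2\beta e^{8b})\,I .
$$

(iii) *The largest eigenvalues.* Applying Golden–Thompson one row at a time, as in [18], yields
$$
\mathbb E\operatorname{tr}e^{\beta G^{\rm T}G}\le K\exp(2n\beta e^{8b}).
$$
By convexity, $Q\exp(\beta\|G\|_{(Q)}^2/Q)\le\operatorname{tr}e^{\beta G^{\rm T}G}$. Jensen's inequality now gives
$$
\mathbb E\|G\|_{(Q)}^2\le Q\Big(\frac{R\ell}b+2ne^{8b}\Big).
$$

Put $x=R\ell/n$ and $b=\log(e+x)/200$. This choice is admissible because $e+x\le R^3$. Finally,
$$
e^{8b}=(e+x)^{1/25}\le C\Big(1+\frac x{\log(e+x)}\Big),
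$$
which proves the lemma. ∎
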